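# A Short Proof of the Inverse Approximation Theorem for Nonlinear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse approximation theorem of Wang, Li and Li says that a target which nonlinear recurrent neural networks (RNNs) approximate stably has exponentially decaying memory. We give a one-page proof whose only tools are Grönwall's inequality and variation of constants. The new step is to perturb the input weights. This bounds the operator norm of the linearized flow directly, and removes the need for eigenvalues, the Hartman–Grobman theorem and Lyapunov equations. One argument covers hardtanh, tanh and every other monotone Lipschitz activation passing through the origin with positive slope. It also gives the sharp decay exponent, endpoint included.

## 1 Introduction

Recurrent networks have difficulty with long-term dependencies. Inverse approximation theorems, also called Bernstein-type theorems, explain part of this difficulty by showing that a target which RNNs approximate well must itself forget quickly. Li et al. (2021, 2022) established this *curse of memory* for linear RNNs. Wang et al. (2024, Theorem 3.9) extended it to nonlinear targets and nonlinear RNNs.

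The nonlinear theorem concerns a sequence of networks of growing width, so the task is to find decay estimates that do not depend on the width. The original proof first locates the eigenvalues of the recurrent matrices and then converts this information into norm estimates. We observe that the hypotheses already contain the norm estimate. Perturbed readout weights observe every direction of the hidden space, and perturbed input weights excite every direction. Together they control an operator norm.

Our contributions are as follows.

1. We give a short, self-contained proof that treats both activation families of Wang et al. (2024) at once. It uses one elementary lemma in place of five.
2. The proof gives more. It allows a larger class of activations, does not use continuity of the perturbation error, and reaches the endpoint exponent. It also applies to non-normal recurrent matrices, for which one step of the original argument fails.
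3. We make explicit two conventions in the original statement: the test inputs have bounded amplitude, and the exponent is written for activations of slope one at the origin. Examples show that neither can be ignored.

**Notation.** We write $|\cdot|_2$ for the Euclidean norm and the induced operator norm, and $|\cdot|_\infty$ for the maximum norm. Bold letters denote families indexed by time, and $\|\mathbf x\|_\infty=\sup_t|x_t|_\infty$. Hats mark models and tildes mark perturbed weights. The first coordinate vector of $\mathbb R^d$ is $e_1$.

## 2 Problem formulation and prior results on nonlinear RNNs

This section recalls the setting of Wang et al. (2024), their theorem, and the structure of its proof.

### 2.1 The approximation problem and the memory function

A target is a family $\mathbf H=\{H_t:t\in\mathbb R\}$ of real functionals on $\mathcal X=C_0(\mathbb R,\mathbb R^d)$. It is normalized by subtracting $H_t(\mathbf 0)$, so that $H_t(\mathbf 0)=0$. Errors are measured in the Sobolev-type norm

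$$
\|\mathbf H\|_{W^1}=\sup_t\Big(\|H_t\|_\infty+\Big\|\frac{dH_t}{dt}\Big\|_\infty\Big),
\qquad
\|H_t\|_\infty=\sup_{\mathbf x\ne0}\frac{|H_t(\mathbf x)|}{\|\mathbf x\|_\infty}.
\tag{1}
$$

Memory is tested on the Heaviside inputs $\mathbf u^x=x\,\mathbf 1_{[0,\infty)}$, where $x\in\mathbb R^d$. As in the original paper, a functional is evaluated at $\mathbf u^x$ by taking a limit along continuous approximations. Convergence in (1) therefore implies convergence of each value $H_t(\mathbf u^x)$.

**Definition 2.1 (Memory function).** Fix any amplitude bound $0<B<\infty$. The memory function over bounded Heaviside inputs is

$$
\mathcal M(\mathbf H)(t)=\sup_{0<|x|_\infty\le B}\frac1{|x|_\infty}\Big|\frac{d}{dt}H_t(\mathbf u^x)\Big|,\qquad t>0.
\tag{2}
$$

The memory is *decaying* if $\mathcal M(\mathbf H)(t)\to0$ as $t\to\infty$.

### 2.2 The RNN architecture and prior results

An RNN of width $m$ has weights $\theta=(W,U,b,c)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m\times\mathbb R^m$. It defines $\widehat{\mathbf H}(\cdot\,;\theta)$ by

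$$
\dot h_t=\sigma(Wh_t+Ux_t+b),\qquad h_{-\infty}=0,\qquad \hat y_t=c^\top h_t,
\tag{3}
$$

where $\sigma$ acts coordinatewise. Put $|\theta|_2=\max(|W|_2,|U|_2,|b|_2,|c|_2)$.

**Definition 2.2 (Stable approximation).** The perturbation error of a sequence $(\theta_m)$ is

$$
E(\beta)=\limsup_{m\to\infty}\ \sup_{|\tilde\theta-\theta_m|_2\le\beta}\|\mathbf H-\widehat{\mathbf H}(\cdot\,;\tilde\theta)\|_{W^1}.
$$

For $\beta_0>0$, the sequence is a *$\beta_0$-stable approximation* of $\mathbf H$ if $E(0)=0$ and $E$ is continuous on $[0,\beta_0]$.

**Definition 2.3 (Uniformly decaying memory).** The perturbed models have *uniformly decaying memory* if

$$
\mu(t):=\sup_m\ \sup_{|\tilde\theta-\theta_m|_2\le\beta_0}\mathcal M\big(\widehat{\mathbf H}(\cdot\,;\tilde\theta)\big)(t)\longrightarrow0\qquad(t\to\infty).
\tag{4}
$$

Wang et al. consider two families of bounded monotone Lipschitz activations with $\sigma(0)=0$. Near the origin, those in $\mathcal A_0$ satisfy $\sigma(s)=as$ with $a>0$, and those in $\mathcal A_1$ satisfy $\sigma'=a-a'\sigma^2$ with $a,a'\ge0$. The model cases are hardtanh and tanh, both with $a=1$.

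Their theorem takes a bounded, continuous, causal, regular and time-homogeneous target with decaying memory, and an activation in $\mathcal A_0\cup\mathcal A_1$. It assumes a $\beta_0$-stable approximation satisfying (4) and $\sup_m|\theta_m|_2<\infty$. The conclusion is

$$
\lim_{t\to\infty}e^{\beta t}\mathcal M(\mathbf H)(t)=0\qquad\text{for all }\beta<\beta_0.
\tag{5}
$$

Their proof applies the Hartman–Grobman theorem to hyperbolic perturbations of $W_m$, in order to place its eigenvalues in $\{\operatorname{Re}\lambda\le-\beta_0\}$. It then treats $\mathcal A_0$ through the matrix exponential, and $\mathcal A_1$ through a Lyapunov equation and an estimate of the nonlinear terms. A Cauchy-sequence argument transfers the decay to the target.

Both cases pass from the eigenvalue bound to $|e^{tW_m}|_2\le e^{-\beta_0t}$, or to an integrated form of it. This is valid for normal matrices but not in general. If $S_m$ is the nilpotent shift, then $W_m=-I+2S_m$ has norm at most $3$ and all eigenvalues equal to $-1$, yet $|e^{tW_m}|_2\to e^{t}$ as $m\to\infty$.

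## 3 Main results

We first fix the class of activations and the two conventions mentioned above. We then state the theorem.

### 3.1 Activations and test inputs

**Definition 3.1.** Let $\mathcal A$ be the set of nondecreasing Lipschitz functions $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$ that are differentiable at $0$ with $a:=\sigma'(0)>0$.

This class contains all of $\mathcal A_0\cup\mathcal A_1$ except the degenerate members with $a=0$, which vanish identically near the origin. For those, the memory need not decay exponentially at any rate (Example C.2).

**Remark 3.2 (The two conventions).** Multiplying $\sigma$ by a constant rescales time, so the exponent must carry the factor $a$. The original proof takes $a=1$ for $\mathcal A_1$ and drops the factor for $\mathcal A_0$. We keep it.

The original definition of memory speaks of bounded Heaviside inputs, and a bound $B$ appears in the proof, but the displayed supremum omits it. We include it in (2).

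Example C.1 shows that (5) can fail if $a<1$, and also if $B=\infty$.

### 3.2 Bernstein-type approximation result

**Theorem 3.3.** *Let $\sigma\in\mathcal A$, $a=\sigma'(0)$ and $\beta_0>0$. Suppose that*

$$
\|\mathbf H-\widehat{\mathbf H}(\cdot\,;\theta_m)\|_{W^1}\to0,\qquad \sup_m|\theta_m|_2<\infty,
$$

*and that the perturbed models have uniformly decaying memory. Then there are $C<\infty$ and $\gamma>a\beta_0$ such that $\mathcal M(\mathbf H)(t)\le Ce^{-\gamma t}$ for all $t>0$. In particular,*

$$
\lim_{t\to\infty}e^{\beta t}\mathcal M(\mathbf H)(t)=0\qquad\text{for all }\beta\le a\beta_0.
$$

The proof is in Appendix A. It tests (4) on the weights

$$
\widetilde W=W+\beta_0I,\qquad \widetilde U=U\pm\beta_0\,pe_1^\top,\qquad \tilde c=c\pm\beta_0\,q,
$$

where $p$ and $q$ are unit vectors. Letting the input tend to zero gives $|e^{atW}|_2\le\mu(t)e^{-a\beta_0t}/(a\beta_0^2)$. For one large time $T$, the time-$T$ map of every network therefore contracts a ball of fixed radius. By (4), all step responses are inside that ball at a common time.

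**Interpretation of Theorem 3.3.** The assumptions on the target and the approximants are a subset of those of Wang et al. (2024). For $a\ge1$, which includes hardtanh and tanh, the conclusion contains (5) together with the endpoint $\beta=\beta_0$. For every $a>0$, the number $a\beta_0$ cannot be replaced by a larger one depending only on $a$ and $\beta_0$ (Example C.1).

The appendix of Wang et al. (2024) works with slightly different conventions from their statement. It starts biased networks from $h_0=0$ and divides by $1+|x|_\infty$ in (2). Appendix B shows that the same proof covers that version.

## 4 Related work

The theorem and its framework are due to Wang et al. (2024), who built on the linear theory of Li et al. (2021, 2022). Two devices in our proof come from their argument: perturbing the readout to control the hidden velocity, and shifting the recurrent matrix by $\beta_0I$. We add the perturbation of the input weights, combined with a small-input limit. We know of no other proof of their theorem.

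Related results concern different models or hypotheses. Wang and Xue (2023) establish exponential memory decay for state-space models. Wang and Li (2024) prove an inverse theorem for such models, with a linear and diagonal recurrence. Song (2026) obtains an exponential memory envelope for nonlinear recurrences under an assumption of uniform contraction. In the present setting, contraction has to be derived.

The dynamical ingredients are classical. Passing between exponential stability of an equilibrium and of its linearization is Lyapunov's indirect method and its converse (Khalil, 2002). For a version that differentiates the flow map, see Desch and Schappacher (1986). Iterating a norm bound at a single time is standard in semigroup theory (Engel and Nagel, 2000). Trefethen and Embree (2005) discuss why eigenvalues do not control non-normal flows. We prove the little that we need from this theory.

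## 5 Conclusion

The curse of memory for nonlinear RNNs follows from three explicit perturbations. The readout weights reveal the hidden velocity, the input weights reach every direction, and a shift of the recurrent matrix supplies the exponential factor. The resulting bound is on an operator norm, so it is uniform in the width and survives the nonlinear remainder.

## References

W. Desch and W. Schappacher. Linearized stability for nonlinear semigroups. In *Differential Equations in Banach Spaces*, Lecture Notes in Mathematics 1223. Springer, 1986.

K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. *ICLR*, 2021. arXiv:2009.07799.

Z. Li, J. Han, W. E and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *Journal of Machine Learning Research*, 23:1–85, 2022.

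Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

S. Wang and Q. Li. StableSSM: alleviating the curse of memory in state-space models through stable reparameterization. *ICML*, 2024. arXiv:2311.14495.

S. Wang, Z. Li and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*, 2024. arXiv:2305.19190.

S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. *NeurIPS*, 2023. arXiv:2309.13414.

## Appendix A. Theoretical results and proofs

Let $L$ be the Lipschitz constant of $\sigma$, and put $R=\beta_0+\sup_m|\theta_m|_2$.

### A.1 The step response

On the input $\mathbf u^x$, the pre-activation $z_t=Wh_t+Ux+b$ satisfies

$$
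\dot z_t=W\sigma(z_t),\qquad \frac{d\hat y_t}{dt}=c^\top\sigma(z_t)\qquad(t>0).
$$

Write $\phi^W_t$ for the flow of this autonomous equation. A network at rest before the step has $Wh_0+b=0$, so

$$
z_t=\phi_t^W(Ux).
\tag{6}
$$

Being at rest is not an extra assumption, because (4) forces it for every perturbed model. Indeed, $\zeta=Wh_0+b$ depends only on $W$ and $b$, since the input vanishes before time $0$. Take $t$ with $\mu(t)<\infty$ and let $x\to0$ in (2). This gives $\tilde c^\top\sigma(\phi^W_t(\zeta))=0$ for all $\tilde c$ in a ball. As $\sigma$ vanishes only at $0$, we get $\phi_t^W(\zeta)=0$, and then $\zeta=0$ by uniqueness of solutions.

### A.2 Proof of Theorem 3.3

We use Lemma A.2 below, which says that $\phi_T^W(z)=e^{aTW}z+o(|z|_2)$ as $z\to0$, uniformly in the width.

*Proof.* Write $\theta_m=(W,U,b,c)$. None of the constants chosen below depends on $m$ or $x$.

**Step 1: perturb the readout.** Let $\widetilde W$ and $\widetilde U$ be within $\beta_0$ of $W$ and $U$. Apply (4) with the two readouts $c\pm\beta_0q$, subtract, and maximize over unit vectors $q$. By (6),

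$$
\big|\sigma\big(\phi_t^{\widetilde W}(\widetilde Ux)\big)\big|_2\le\frac{\mu(t)}{\beta_0}\,|x|_\infty\qquad(|x|_\infty\le B).
\tag{7}
$$

**Step 2: perturb the recurrent and input weights.** Fix $T>0$ with $\mu(T)\le a\beta_0^2/4$. For a unit vector $p$, apply (7) with

$$
t=T,\qquad \widetilde W=W+\beta_0I,\qquad \widetilde U=U\pm\beta_0\,pe_1^\top,\qquad x=se_1.
$$

Divide by $s$ and let $s\downarrow0$. Lemma A.2 and $\sigma'(0)=a$ give

$$
a\,e^{a\beta_0T}\,\big|e^{aTW}(Ue_1\pm\beta_0p)\big|_2\le\frac{\mu(T)}{\beta_0}.
$$

Subtracting the two vectors and maximizing over $p$, we obtain

$$
|e^{aTW}|_2\le\frac{\mu(T)}{a\beta_0^2}\,e^{-a\beta_0T}.
\tag{8}
$$

The right side is at most $\frac12e^{-\gamma T}$, where $\gamma=a\beta_0+(\log2)/T$. By Lemma A.2 again, there is $\delta>0$ such that

$$
|\phi^W_T(z)|_2\le e^{-\gamma T}|z|_2\qquad\text{whenever }|z|_2\le\delta.
\tag{9}
$$

**Step 3: iterate.** Decrease $\delta$ so that $|\sigma(s)|\ge a|s|/2$ for $|s|\le\delta$. Then $|z|_2>\delta$ implies $|\sigma(z)|_2\ge a\delta/2$. This follows coordinatewise if all $|z_i|\le\delta$, and from monotonicity otherwise.

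Fix $t_0$ with $B\mu(t_0)/\beta_0<a\delta/2$. By (7), each trajectory $z_t=\phi_t^W(Ux)$ with $|x|_\infty\le B$ satisfies $|z_{t_0}|_2\le\delta$. Hence (9) applies on all successive periods of length $T$ starting at $t_0$.

Suppose $[0,t]$ contains exactly $n\ge0$ complete such periods. The remaining time $t-nT$ is at most $t_0+T$, and during it $|z|_2$ grows at exponential rate at most $LR$. Therefore

$$
|z_t|_2\le e^{-\gamma nT}e^{LR(t-nT)}|z_0|_2\le e^{(\gamma+LR)(t_0+T)}\,e^{-\gamma t}\,|z_0|_2.
$$

Since $|c^\top\sigma(z_t)|\le LR|z_t|_2$ and $|z_0|_2\le R\sqrt d\,|x|_\infty$, there is a constant $C$ with

$$
\Big|\frac{d\hat y_t}{dt}\Big|\le Ce^{-\gamma t}|x|_\infty\qquad(t>0).
$$

**Step 4: pass to the target.** For $t'>t>0$, integration gives

$$
\big|\widehat H_{t'}(\mathbf u^x;\theta_m)-\widehat H_t(\mathbf u^x;\theta_m)\big|\le Ce^{-\gamma t}|x|_\infty\,(t'-t).
$$

Let $m\to\infty$, divide by $t'-t$, and let $t'\downarrow t$. This yields $\mathcal M(\mathbf H)(t)\le Ce^{-\gamma t}$. ∎

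**Remark A.1 (Weaker forms of uniform decay).** The proof never perturbs the bias. It also suffices to assume that $\sup_m\mathcal M(\widehat{\mathbf H}(\cdot\,;\tilde\theta_m))(t)\to0$ separately for each sequence of perturbations $(\tilde\theta_m)$.

To see this, restrict the supremum in (4) to $m\ge t$. The resulting $\mu(t)$ tends to zero, since otherwise one could choose offending perturbations at distinct indices $m$ and combine them into one sequence. The proof uses $\mu$ only at $T$ and $t_0$, so it applies to all $m\ge\max(T,t_0)$.

### A.3 Proof of the lemma

**Lemma A.2.** *If $|W|_2\le R$, then $|\phi_t^W(z)|_2\le e^{LRt}|z|_2$ for $t\ge0$. Moreover, for all $T,\varepsilon>0$ there is $\delta>0$, depending only on $\sigma,R,T,\varepsilon$, such that*

$$
|\phi_T^W(z)-e^{aTW}z|_2\le\varepsilon|z|_2\qquad\text{whenever }|z|_2\le\delta.
$$

*Proof.* Put $z_t=\phi_t^W(z)$. The first claim follows from $|\dot z_t|_2\le LR|z_t|_2$ and Grönwall's inequality.

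Given $\eta>0$, choose $r>0$ with $|\sigma(s)-as|\le\eta|s|$ for $|s|\le r$, and put $\delta=re^{-LRT}$. If $|z|_2\le\delta$, every coordinate of $z_t$ stays in $[-r,r]$ for $0\le t\le T$. Variation of constants and $a\le L$ give

$$
|z_T-e^{aTW}z|_2=\Big|\int_0^Te^{a(T-t)W}W\big(\sigma(z_t)-az_t\big)\,dt\Big|_2\le\eta\,RT\,e^{LRT}|z|_2.
$$

Take $\eta=\varepsilon/(RTe^{LRT})$. ∎

## Appendix B. Networks that do not start at rest

This appendix and the next are not needed for Theorem 3.3.

Here every network starts from $h_0=0$ with an arbitrary bias, so that $z_t=\phi_t^W(Ux+b)$. The denominator in (2) is replaced by $1+|x|_\infty$, and (4) refers to the outputs $\tilde c^\top\tilde h_t$. The norm (1) is applied, as before, after subtracting the response to the zero input.

**Proposition B.1.** *With these conventions, let $\sigma\in\mathcal A$, and let $(\theta_m)$ be a $\beta_0$-stable approximation of $\mathbf H$ satisfying (4) and $\sup_m|\theta_m|_2<\infty$. Then $e^{\beta t}\mathcal M(\mathbf H)(t)\to0$ for all $\beta<a\beta_0$.*

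*Proof.* We delay the step until the network has settled. Step 1 now gives

$$
\big|\sigma\big(\phi_t^{\widetilde W}(\widetilde Ux+b)\big)\big|_2\le\frac{(1+B)\mu(t)}{\beta_0}\qquad(|x|_\infty\le B),
\tag{10}
$$

where $x=0$ is included by continuity. In particular, $\phi_\tau^{\widetilde W}(b)\to0$ as $\tau\to\infty$.

For large $m$, all perturbed models lie within $K=E(\beta_0)+1$ of $\mathbf H$ in the norm (1). Compare the readouts $c\pm\beta_0q$ at time $\tau+t$ on the input $x\mathbf 1_{[\tau,\infty)}$. This gives

$$
\Big|\sigma\Big(\phi_t^{\widetilde W}\big(\phi_\tau^{\widetilde W}(b)+\widetilde Ux\big)\Big)-\sigma\big(\phi_{\tau+t}^{\widetilde W}(b)\big)\Big|_2\le\frac K{\beta_0}|x|_\infty.
$$

Letting $\tau\to\infty$, we recover (7), and hence (8) for every $T$, with $K$ in place of $\mu$.

Given $0<\gamma<a\beta_0$, choose $T$ so that the right side of (8) is at most $\frac12e^{-\gamma T}$. Then (9) holds. Step 3, with (10) in place of (7), gives $|d\hat y_t/dt|\le Ce^{-\gamma t}$ for all $|x|_\infty\le B$, including $x=0$. Subtract the response to the zero input and apply Step 4. ∎

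## Appendix C. The slope and the amplitude bound are needed

In both examples $d=1$, the target is one fixed network, and every approximant equals the target. The width is thus constant along the sequence; neither the original argument nor ours uses its growth. Perturbed networks start at rest.

Regularity means that $H_t(\mathbf x^{(n)})\to0$ whenever $x^{(n)}_s\to0$ for almost every $s$. We take the inputs $\mathbf x^{(n)}$ to be uniformly bounded, as is necessary for any nonzero convolution to be regular.

Causality and time-homogeneity are clear, and one estimate gives boundedness, continuity and stability. All perturbed recurrent matrices below satisfy $-W_{ii}-\sum_{j\ne i}|W_{ij}|\ge\kappa$ for a fixed $\kappa>0$. The difference $v$ of the hidden states of two such networks solves

$$
\dot v_t=D_t(Wv_t+f_t),\qquad f_t=(W-\widetilde W)\tilde h_t+Ux_t-\widetilde U\tilde x_t+b-\tilde b,
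$$

where $D_t$ is diagonal with entries in $[0,L]$. A largest coordinate of $v$ cannot grow in modulus beyond $\|\mathbf f\|_\infty/\kappa$. So $v$ and $\dot v$ are $O(\|\mathbf f\|_\infty)$.

The bias term is harmless. In the first example, a translation of $h$ removes it. In the second, no perturbed network responds to inputs of amplitude at most $1/2$. Hence the target is bounded and continuous, and the model is Lipschitz in $\theta$ for the norm (1). It follows that $E$ is continuous.

**Example C.1 (Sharp exponent and unbounded amplitude).** Let $\sigma(s)=a\max(-1,\min(s,1))$ and $w>\beta_0$, and consider

$$
\dot h=\sigma(x_t-wh),\qquad y=h.
$$

For uniformly bounded inputs, $\dot h=k_t(x_t-wh)$ with $k_t$ between two positive constants. Dominated convergence then gives regularity.

For a step of height $x>0$, solving $\dot z=-w\sigma(z)$ gives

$$
\frac{\dot y_t}{x}=
\begin{cases}
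ae^{-awt}, & x\le1,\\
ae^{x-1-awt}/x, & 1\le x\le1+awt,\\
a/x, & x\ge1+awt.
\end{cases}
$$

Therefore

$$
ae^{-awt}\le\mathcal M(\mathbf H)(t)\le\frac a{1+awt},
$$

with equality on the right if $B=\infty$. The same calculation gives $\mu(t)\le a(1+\beta_0)^2/(1+a(w-\beta_0)t)$, so (4) holds for every $B\le\infty$.

Since $w$ can be arbitrarily close to $\beta_0$, the exponent $a\beta_0$ is sharp. If $a<1$ and $w<\beta_0/a$, then (5) fails. If $B=\infty$, the memory decays only like $1/t$.

**Example C.2 (Slope zero).** Let $\sigma$ be a bounded, nondecreasing, Lipschitz $C^1$ function that vanishes on $(-\infty,1]$ and equals $(s-1)^2$ on $[1,2]$. It belongs to $\mathcal A_1$ with $a=0$. Take $B=3$, $\beta_0=1/4$ and

$$
\dot h_1=\sigma(x_t-h_1),\qquad \dot h_j=\sigma(h_1-jh_j)\quad(j=2,3),\qquad y=2h_2-3h_3.
$$

The symmetric part of $W$ is at most $-\frac12I$. Along any perturbed step response, $V=\sum_i\int_0^{z_i}\sigma(s)\,ds$ therefore satisfies $\dot V\le-\frac14|\sigma(z)|_2^2$. Its initial values are bounded, and $V$ is small exactly when $\sigma(z)$ is small. Since only steps with $|x|>1/2$ produce a response, (4) follows.

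Put $\xi_j=\max(h_1-jh_j-1,0)$. Then $y=\xi_3-\xi_2$, and almost everywhere

$$
-j\sigma(1+\xi_j)\le\dot\xi_j\le\sigma(x_t)-j\sigma(1+\xi_j).
$$

The upper bound, together with $\xi_j\le\|\mathbf x\|_\infty$, gives regularity.

For the step $x=3$, the state $h_1$ increases to $2$, and both $\xi_j$ become positive and tend to zero. The lower bound gives $\xi_2\ge1/(C+2t)$ for large $t$. On the other hand,

$$
\dot y=2\xi_2^2-3\xi_3^2=-\xi_2^2-3y(\xi_2+\xi_3).
$$

If $\dot y$ decayed exponentially, so would $y$, because $y\to0$. Then $\xi_2$ would decay exponentially, a contradiction. So the memory of this target does not decay exponentially.
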